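# Global Exponential Observation of the Fourth Order Generator Model without Input Measurements: The Case of Positive q-Axis Voltages

Claude

*Autonomous unpublished manuscript*

**Abstract—** A Phasor Measurement Unit (PMU) reports the terminal voltage and current of a generator, but not its mechanical power or field voltage. The globally convergent observers known to us for the fourth order flux-decay model need at least one of these inputs. We give an observer that needs neither, and that requires no persistent or interval excitation. It has one state and no gains, uses five electrical parameters, and allows saliency and stator resistance. Along bounded trajectories on which two internal q-axis voltages are uniformly positive, it recovers the rotor angle and both transient voltages exponentially, from any initial estimate. The speed follows asymptotically if bounds on speed and acceleration are known. We also determine exactly which open connected regions of the plane of these two voltages admit a convergent observer when the network is unknown. Without inputs, the voltages must have the same strict sign. With the mechanical power measured, it is necessary and sufficient that the voltage behind the q-axis synchronous reactance does not vanish.

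**Index Terms—** Dynamic state estimation, phasor measurements, synchronous generator, unknown input observers.

## I. Introduction

Monitoring a power system during a transient requires the rotor angles and internal voltages of its generators. These are rarely measured, and must be inferred from the terminal phasors supplied by PMUs [4]. The inference is complicated by the fact that a grid operator often has no access to the two inputs of a generator, its mechanical power and its field voltage.

Kalman filters have been adapted to unknown inputs [5], with convergence assessed numerically. The robust observer of [6] guarantees an error bound that depends on the size of the unknown signals. Rank tests for local observability with known inputs are developed in [7].

Global convergence was obtained for the third order model in [3], where the angle is an algebraic function of the measurements. For the fourth order model, Bobtsov, Ortega, Nikolaev, Lorenz-Meyer and Schiffer [1, Proposition 2] proposed an observer for the angle and the transient voltages. They assume measured inputs, no transient saliency, no stator resistance, and an excitation condition $\Delta\notin\mathcal L_2$. The algebraic observers of [8] need only interval excitation, but on the same parameterization they would still use the field voltage.

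The closest work is [2], which admits saliency and resistance. Its first observer uses both inputs and interval excitation. Its second uses only the mechanical power and states no excitation condition. Both integrate a copy of the swing equation, so both need the mechanical power, the inertia and the damping.

The contributions of this paper, all for bounded trajectories, are the following.

- If two q-axis voltages are uniformly positive, a scalar observer recovers the angle and the transient voltages globally and exponentially. It uses *no input, no mechanical parameter and no excitation condition*, and its residual error is linear in small measurement errors (Proposition 1). Under the usual ordering of the reactances, the hypothesis holds whenever the field flux and field current are uniformly positive.
- For such trajectories with sufficiently smooth phasors, no observer without inputs has a better asymptotic rate (Proposition 4).
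- We characterize the open connected regions of these two voltages on which an observer exists, with and without inputs (Proposition 5). In the setting of [1], the proof gives an estimator that converges under either the condition of [1] or a single sign condition (Lemma 5).

Several ingredients are borrowed. In steady state the voltage behind the q-axis synchronous reactance lies on the q-axis [9], and computing internal variables from terminal data is an established idea [10]. The damper equation is used to avoid the field voltage in [2]. Exploiting a convex set that contains the true state recalls the motor observer of [11]. Our condition without inputs is a nonlinear counterpart of Hautus' minimum phase condition [12].

As in [1]–[3], we treat one generator and regard its terminal voltage as an arbitrary signal. The observers therefore apply separately to each machine of a network.

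## II. Mathematical Model and Problem Formulation

The state is $x=(\delta,\omega,E_d',E_q')$ and the input is $u=(P_m,E_f)$, ordered as in [1]. For $a,b\in\mathbb C$ write $\langle a,b\rangle:=\mathrm{Re}(a\bar b)$. The q- and d-axes are the unit vectors
$$n:=e^{jx_1},\qquad m:=-jn.$$
A phasor $a$ has components $a_q:=\langle a,n\rangle$ and $a_d:=\langle a,m\rangle$, so that $a\bar n=a_q-ja_d$.

Let $V,I\in\mathbb C$ be the terminal voltage and current, and let $P_e:=\langle V+RI,I\rangle$. The fourth order model [2], [9] is
$$\dot x_1=x_2, \tag{1a}$$
$$\dot x_2=-a_0x_2+b_0(u_1-P_e), \tag{1b}$$
$$T_q\dot x_3=-x_3+(X_q-X_q')I_q, \tag{1c}$$
$$T_d\dot x_4=-x_4-(X_d-X_d')I_d+u_2, \tag{1d}$$
with stator equations
$$x_3=V_d+RI_d-X_q'I_q,\qquad x_4=V_q+RI_q+X_d'I_d. \tag{2}$$
Here $a_0,b_0,T_d,T_q>0$, $R\ge0$, $X_d>X_d'>0$ and $X_q>X_q'>0$. We put $k:=X_q-X_q'$.

A *trajectory* is a solution on $[0,\infty)$ with $x$ locally absolutely continuous, $u,V,I$ Lebesgue measurable, and $x_2,x_3,x_4,u,V,I$ bounded. The phasors may jump. Define
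$$w:=V+(R+jX_q')I,\qquad g:=V+(R+jX_q)I. \tag{3}$$
Since $g-w=jkI$, the pairs $(w,g)$ and $(V,I)$ determine each other.

**Assumption 1.** The phasors $V,I$ are measured, and $R,X_d',X_q',X_q,T_q$ are known.

**Assumption 2.** There is an $\varepsilon>0$, not necessarily known, such that $w_q(t)\ge\varepsilon$ and $g_q(t)\ge\varepsilon$ for all $t\ge0$.

**Problem Formulation.** Under Assumptions 1 and 2, design an observer driven only by $V$ and $I$ whose errors $\tilde{(\cdot)}:=\hat{(\cdot)}-(\cdot)$ tend to zero. The angle is estimated modulo $2\pi$, so its error is measured by $\tilde n=e^{j\hat x_1}-e^{jx_1}$.

**Remark 1.** From $(jI)_q=I_d$ and (2),
$$w_q=x_4+(X_q'-X_d')I_d,\qquad g_q=x_4+(X_q-X_d')I_d.$$
Up to positive factors, $x_4$ is the field flux linkage and $E_I:=x_4+(X_d-X_d')I_d$ is the field current. If $X_d'\le X_q'<X_q\le X_d$, then $w_q$ and $g_q$ are convex combinations of $x_4$ and $E_I$. Assumption 2 then holds whenever the field flux and field current have a positive lower bound, in steady state as well as during transients.

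## III. Excitation in Normal Operation: A Basic Obstruction

By the *setting of* [1] we mean $R=0$, $X_d'=X_q'=:X'$ and $\inf_t|w(t)|>0$. We recall the construction given there.

In this setting $w\bar n=x_4-jx_3$. Write $V/w=\sigma_1-j\sigma_2$ and $E:=\mathrm{col}(x_3,x_4)$. Substituting $V\bar n=(V/w)(x_4-jx_3)$ and (2) shows that (1c), (1d) are equivalent to
$$\dot E=A(t)E+\begin{bmatrix}0\\u_2/T_d\end{bmatrix},\qquad A:=\begin{bmatrix}-a_2+b_2\sigma_1&b_2\sigma_2\\-b_1\sigma_2&-a_1+b_1\sigma_1\end{bmatrix}, \tag{4}$$
where
$$b_1=\frac{X_d-X'}{T_dX'},\quad b_2=\frac{X_q-X'}{T_qX'},\quad a_1=b_1+\frac1{T_d},\quad a_2=b_2+\frac1{T_q}.$$

Let $\xi$ be any solution of (4), and let $\dot\Phi=A\Phi$ with $\Phi(0)$ the identity. Then $E=\xi+\Phi\theta$ for a constant $\theta$, and $|E|=|w|$ gives
$$|w|^2-|\xi|^2=\psi^\top\mathrm{col}(\theta_1,\theta_2,\theta_1\theta_2,\theta_1^2,\theta_2^2). \tag{5}$$
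The entries of $\psi$ are constant multiples of those of $\Phi^\top\xi$ and $\Phi^\top\Phi$. The hypothesis of [1, Proposition 2] is $\Delta:=\det\mathcal H[\psi^\top]\notin\mathcal L_2$, where $\mathcal H$ is a column of five stable filters with zero initial state.

**Lemma 1.** In the setting of [1], suppose that the reactive power $Q:=\mathrm{Im}(V\bar I)$ satisfies $Q+X'|I|^2\ge0$ for all $t$. Then $\Phi$ and $\Delta$ decay exponentially. In particular, $\Delta\in\mathcal L_2$.

*Proof.* We have $1-\sigma_1=X'(Q+X'|I|^2)/|w|^2\ge0$. Along $\dot v=Av$ the cross terms cancel in
$$\frac12\frac d{dt}\Big(\frac{v_1^2}{b_2}+\frac{v_2^2}{b_1}\Big)=-\Big(\frac{a_2}{b_2}-\sigma_1\Big)v_1^2-\Big(\frac{a_1}{b_1}-\sigma_1\Big)v_2^2.$$
Since $a_i/b_i>1$, the matrix $\Phi$ decays exponentially. Hence $\xi=E-\Phi\theta$ is bounded, and $\psi$, $\mathcal H[\psi^\top]$ and $\Delta$ decay exponentially. ∎

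**Remark 2.** The hypothesis of [1] thus fails for every generator that never absorbs reactive power. In that case $\xi$ still approaches $E$, because $\Phi\to0$, but computing $\xi$ requires $u_2$.

## IV. Reparameterization of the Damper Dynamics

When both inputs are unknown, the model reduces to one scalar equation.

**Lemma 2.**

**C1.** Every trajectory satisfies
$$x_3=\langle w,m\rangle,\qquad T_q\dot x_3=-\langle g,m\rangle. \tag{6}$$

**C2.** Let $V,I$ be bounded with bounded derivatives, and let $x_1$ have bounded first and second derivatives. If $T_q\frac d{dt}\langle w,m\rangle=-\langle g,m\rangle$, then $x_1,V,I$ belong to a trajectory.

*Proof.* Since $(jI)_d=-I_q$, equation (2) gives $w_d=x_3$ and $g_d=x_3-kI_q$. Thus (1c) is equivalent to the second equation in (6), which proves C1.

For C2, set $x_2:=\dot x_1$ and define $x_3,x_4$ by (2). These three signals are bounded with bounded derivatives. Equation (1c) holds by hypothesis, and (1b), (1d) define bounded inputs. ∎

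We will also use an elementary identity. If $\hat n=e^{j\phi}n$ with $|\phi|<\pi$, and $\hat m:=-j\hat n$, then
$$\hat m-m=\tan(\phi/2)\,(n+\hat n). \tag{7}$$
Indeed, both sides equal $2\sin(\phi/2)e^{j\phi/2}n$.

## V. Proposed State Observer

The design converts an estimate of $x_3$ into an angle using the first equation in (6), and integrates the second. This need not be a contraction on the whole circle. It is one on the arc where $w$ and $g$ both have positive q-components, and this arc can be computed from the measurements.

### A. Construction of the angle map

Fix $w,g\in\mathbb C$ with $w\ne0$. Let $\beta\in(-\pi,\pi]$ be the argument of $g/w$, with $\beta:=0$ if $g=0$. For $\chi\in\mathbb R$, let $s$ be the projection of $\chi/|w|$ onto the interval
$$\big[-\cos(\max\{\beta,0\}),\ \cos(\min\{\beta,0\})\big]. \tag{8}$$
Define
$$N(\chi,w,g):=\frac w{|w|}\Big(\sqrt{1-s^2}+js\Big),\qquad N(\chi,0,g):=1,$$
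and
$$f(\chi,w,g):=-\chi+\langle w-g,\,-jN(\chi,w,g)\rangle.$$
For the phasors (3), $f=-\chi+k\langle I,N\rangle$, which is a copy of the right hand side of (1c).

**Lemma 3.** Let $\hat n:=N(\chi,w,g)$ and $\hat m:=-j\hat n$.

**C1.** The function $f$ is continuous and nonincreasing in $\chi$.

**C2.** If $\langle w,\hat n\rangle>0$ and $\langle g,\hat n\rangle>0$, then $\langle w,\hat m\rangle=\chi$.

**C3.** Let $n$ be any unit vector for which $w_q>0$ and $g_q>0$, and put $e:=\chi-w_d$. Then
$$|\hat n-n|\le\frac{2|e|}{w_q},\qquad r:=\frac{\langle g,n+\hat n\rangle}{\langle w,n+\hat n\rangle}\ge\frac{g_q}{2|w|}, \tag{9}$$
and
$$f(\chi,w,g)=-g_d-\kappa e \tag{10}$$
for some $\kappa$ between $1$ and $r$. Under the hypothesis of C2 one can take $\kappa=r$.

*Proof.* If $w=0$, C1 is immediate and the other claims are vacuous. Let $w\ne0$. Then $\hat n=(w/|w|)e^{j\hat\varphi}$ with $\hat\varphi=\arcsin s$. The interval (8) is the image under the sine of
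$$\mathcal J:=\{\varphi:\ |\varphi|\le\pi/2,\ |\varphi-\beta|\le\pi/2\}.$$
Hence $\hat\varphi\in\mathcal J$, and
$$\langle w,\hat n\rangle=|w|\cos\hat\varphi\ge0,\qquad\langle g,\hat n\rangle=|g|\cos(\hat\varphi-\beta)\ge0. \tag{11}$$
Moreover, $\langle w,\hat m\rangle=|w|s$ and $\langle g,\hat m\rangle=|g|\sin(\hat\varphi-\beta)$, so
$$f=-(\chi-|w|s)-|g|\sin(\hat\varphi-\beta). \tag{12}$$
Both terms are continuous and nonincreasing in $\chi$, which proves C1.

At each endpoint of $\mathcal J$ one of the quantities in (11) vanishes. If both are positive, the projection is therefore inactive. This proves C2.

For C3, write $n=(w/|w|)e^{j\varphi}$ with $|\varphi|<\pi/2$. Since $\cos(\varphi-\beta)>0$ and $|\varphi-\beta|<3\pi/2$, we have $\varphi\in\mathcal J$. Thus $w_d/|w|=\sin\varphi$ lies in (8). It follows that $|w|s$ lies between $w_d$ and $\chi$, that is,
$$|w|s-w_d=\alpha e,\qquad\alpha\in[0,1],$$
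with $\alpha=1$ if the projection is inactive.

The angle $\phi:=\hat\varphi-\varphi$ satisfies $|\phi|<\pi$. By (11), $\langle w,n+\hat n\rangle\ge w_q>0$. Taking inner products of (7) with $w$ and $g$ gives
$$\alpha e=\tan(\phi/2)\langle w,n+\hat n\rangle,\qquad\langle g,\hat m\rangle-g_d=r\alpha e.$$
Substitution in (12) yields (10) with $\kappa=1-\alpha+\alpha r$. Also,
$$|\hat n-n|=2|\sin(\phi/2)|\le2|\tan(\phi/2)|\le2|e|/w_q.$$
Finally, the numerator of $r$ is at least $g_q$ by (11), and its denominator is at most $2|w|$. ∎

### B. Main stability result

**Proposition 1.** Consider a trajectory of (1), (2) under Assumption 1, and the observer
$$\begin{aligned}T_q\dot{\hat x}_3&=f(\hat x_3,w,g),&\qquad\hat n&=N(\hat x_3,w,g),\\ \hat x_1&=\arg\hat n,&\hat x_4&=\langle V+(R+jX_d')I,\hat n\rangle.\end{aligned} \tag{13}$$

**P1.** For every $\hat x_3(0)\in\mathbb R$ there is a unique solution on $[0,\infty)$, and
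$$|\hat x_3(t)|\le\max\{|\hat x_3(0)|,\ k\sup|I|\}.$$

Suppose in addition that Assumption 2 holds. Put $M:=\sup_t\max\{|w|,|g|\}$ and $\kappa_0:=\varepsilon/(2M)$.

**P2.** For every initial estimate and all $t\ge0$,
$$|\tilde x_3(t)|\le e^{-\kappa_0t/T_q}|\tilde x_3(0)|,\qquad|\tilde n|\le\frac2\varepsilon|\tilde x_3|,\qquad|\tilde x_4|\le|V+(R+jX_d')I|\,|\tilde n|.$$

**P3.** Let
$$\Lambda(t):=\frac1{T_q}\int_0^t\frac{g_q(\tau)}{w_q(\tau)}\,d\tau.$$
Then $e^{\Lambda(t)}\tilde x_3(t)$ has a finite limit, which is nonzero if $0<|\tilde x_3(0)|\le\varepsilon^2/(4M)$.

**P4.** Suppose that $f$ and $N$ are fed with Lebesgue measurable signals $w^\sharp,g^\sharp$ satisfying $|w^\sharp-w|\le\eta$ and $|g^\sharp-g|\le\eta$, where $\eta\le\varepsilon/2$. Then
$$|\tilde x_3(t)|\le e^{-\kappa_0t/(3T_q)}|\tilde x_3(0)|+\Big(1+\frac3{\kappa_0}\Big)\eta,\qquad|\tilde n|\le\frac4\varepsilon\big(|\tilde x_3|+\eta\big).$$

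*Proof.* The right hand side of the differential equation is measurable in $t$ and continuous in $\hat x_3$, and $|f+\hat x_3|\le|w-g|=k|I|$. Carathéodory's theorem gives a global solution with the stated bound. Since $f$ is nonincreasing, the distance between two solutions cannot increase. This proves P1.

Apply C3 of Lemma 3 with the true $n$. By (6), $e=\tilde x_3$ and
$$T_q\dot{\tilde x}_3=-\kappa\tilde x_3. \tag{14}$$
Since $\varepsilon\le M$, we have $\kappa\ge\min\{1,\varepsilon/(2M)\}=\kappa_0$. This gives the first bound in P2. The second is (9). The third follows from $x_4=\langle V+(R+jX_d')I,n\rangle$.

By P2 there is a $t_0$ such that $|\tilde x_3|\le\varepsilon^2/(4M)$ on $[t_0,\infty)$. There $|\tilde n|\le\varepsilon/(2M)$, so
$$\langle w,\hat n\rangle\ge\varepsilon/2,\qquad\langle g,\hat n\rangle\ge\varepsilon/2. \tag{15}$$
Hence $\kappa=r$ for $t\ge t_0$, and
$$\Big|r-\frac{g_q}{w_q}\Big|=\frac{|w_q\langle g,\tilde n\rangle-g_q\langle w,\tilde n\rangle|}{w_q\langle w,n+\hat n\rangle}\le\frac{2M^2}{\varepsilon^2}|\tilde n|.$$
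The right hand side is integrable by P2. Solving (14) shows that $e^\Lambda\tilde x_3$ has a finite limit, which is nonzero if $\tilde x_3(t_0)\ne0$. Under the last hypothesis of P3 we may take $t_0=0$. This proves P3.

For P4, existence and uniqueness follow as before. We have $\langle w^\sharp,n\rangle\ge\varepsilon/2$, $\langle g^\sharp,n\rangle\ge\varepsilon/2$ and $|w^\sharp|\le3M/2$. So C3 of Lemma 3 applies to $w^\sharp,g^\sharp$ and the true $n$, with $\kappa\ge\kappa_0/3$ and $e=\tilde x_3-\langle w^\sharp-w,m\rangle$. It gives
$$T_q\dot{\tilde x}_3=-\kappa(\tilde x_3-d),\qquad d:=\langle w^\sharp-w,m\rangle-\kappa^{-1}\langle g^\sharp-g,m\rangle.$$
Since $|d|\le(1+3/\kappa_0)\eta$, variation of constants gives the first bound. The second follows from (9). ∎

**Remark 3.** Claim P4 covers measurement noise and errors in $R,X_q,X_q'$. If Assumption 2 is violated during a fault, P1 keeps the estimate bounded, and P2 applies from the time the assumption is restored.

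### C. Shaft speed and additional damper windings

We use the first order case of Levant's differentiator [13, Theorem 6]. For every $L>0$ there are constants $\ell_0,\ell_1,c>0$ with the following property. If $\dot y$ has Lipschitz constant $L$, and $y^\sharp$ is Lebesgue measurable with $|y^\sharp-y|\le\eta$, then every Filippov solution of
$$\dot v_0=v_1-\ell_0|v_0-y^\sharp|^{1/2}\mathrm{sign}(v_0-y^\sharp),\qquad\dot v_1=-\ell_1\,\mathrm{sign}(v_0-y^\sharp) \tag{16}$$
satisfies $|v_1-\dot y|\le c\sqrt\eta$ after a finite time.

**Proposition 2.** Under Assumptions 1 and 2, suppose that a bound $L\ge|\dot x_2|+x_2^2$ is known. Apply (16) to $\mathrm{Re}\,\hat n$ and $\mathrm{Im}\,\hat n$, and let the two outputs $v_1$ be the real and imaginary parts of $v$. Then $\hat x_2:=\langle v,j\hat n\rangle$ satisfies $\tilde x_2\to0$.

*Proof.* We have $\dot n=jx_2n$ and $|\ddot n|\le L$. Apply the quoted result from time $t_0$, with $\eta=\sup_{t\ge t_0}|\tilde n|$. By P2 this bound tends to zero as $t_0\to\infty$, so $v-\dot n\to0$. Since $x_2=\langle\dot n,jn\rangle$, the claim follows. ∎

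The proof of Proposition 1 does not use (1b) or (1d), so the angle estimate is valid for any turbine and any d-axis model. The q-axis may also be of higher order. Replace (1c) by the modal equations of $\ell$ linear rotor circuits,
$$x_3=\sum_{i=1}^\ell z_i,\qquad T_i\dot z_i=-z_i+k_iI_q, \tag{17}$$
where $T_i,k_i>0$ are known and $\sum_ik_i=k$. The reactance $X_q'$ is now read as the subtransient one.

**Proposition 3.** Under Assumptions 1 and 2 for the model with (17), every solution of
$$T_i\dot{\hat z}_i=-\hat z_i+k_i\langle I,\hat n\rangle,\qquad\hat n=N\Big(\sum_i\hat z_i,w,g\Big)$$
has errors $\tilde z_i$ and $\tilde n$ that decay exponentially, at a rate of at least $\kappa_0/\max_iT_i$.

*Proof.* Put $e:=\sum_i\tilde z_i$ and $S:=\sum_i\tilde z_i^2/k_i$. Since $g_d=x_3-kI_q$, equation (10) reads $k\langle I,\tilde n\rangle=(1-\kappa)e$, with $\kappa\ge\kappa_0$. The Cauchy–Schwarz inequality gives $e^2\le kS$. Therefore
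$$\frac12\frac d{dt}\sum_i\frac{T_i}{k_i}\tilde z_i^2=-S+(1-\kappa)\frac{e^2}k\le-\kappa_0S.$$
This gives the rate for $\tilde z_i$, and (9) gives it for $\tilde n$. ∎

## VI. Limits of Observation

We return to the model (1), (2). In this section an *observer* is any rule that computes the estimate at time $t$ from the measurements on $[0,t]$. It may use all machine parameters, and need not be continuous or finite dimensional.

### A. Optimality of the convergence rate

**Proposition 4.** Consider a trajectory that satisfies Assumption 2, on which $V,I$ have bounded first and second derivatives, and let $\Lambda$ be as in P3. There is a second trajectory with the same $V,I$, also satisfying Assumption 2, such that every observer driven only by $V,I$ has
$$\limsup_{t\to\infty}e^{\Lambda(t)}|\tilde x_3(t)|>0$$
on at least one of the two.

*Proof.* Run (13) with $\tilde x_3(0)=\varepsilon^2/(4M)$. Then (15) holds for all $t$. By C2 of Lemma 3 and (12),
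$$\hat x_3=\langle w,\hat m\rangle,\qquad T_q\dot{\hat x}_3=-\langle g,\hat m\rangle,\qquad\hat n=\frac w{|w|^2}\Big(\sqrt{|w|^2-\hat x_3^2}+j\hat x_3\Big),$$
and the square root is at least $\varepsilon/2$. It follows successively that $\dot{\hat x}_3$, $\dot{\hat n}$, $\ddot{\hat x}_3$ and $\ddot{\hat n}$ are bounded.

By C2 of Lemma 2, a continuous argument of $\hat n$ is the angle of a second trajectory with the same $V,I$. It satisfies Assumption 2 by (15). By P3, the two values of $x_3$ eventually differ by at least a positive multiple of $e^{-\Lambda(t)}$. An observer returns the same estimate for both, so at each time one of its two errors is at least half this difference. ∎

### B. Observers with one measured input

Suppose first that $u_1$ is measured. Following [2], let
$$\dot{\hat x}_2=-a_0\hat x_2+b_0(u_1-P_e).$$
Fix $\lambda>0$. Let $F[y]$ and $\mathcal F[y]$ be the solutions, starting from zero, of $\dot v=-\lambda v+y$ and $\dot v=(j\hat x_2-\lambda)v+y$, respectively. Define
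$$h:=T_qw+\mathcal F[g-\lambda T_qw],\qquad\zeta:=\mathcal F\big[\langle h,\mathcal F[g]\rangle\,h\big],\qquad\hat n:=\zeta/|\zeta|, \tag{18}$$
with $\hat n:=1$ if $\zeta=0$. Obtain $\hat x_3,\hat x_4$ from (2), with $\hat n$ in place of $n$.

For $\lambda=1/T_q$, the signal $h$ corresponds to the one used in [2, Proposition 4]. The second filter is added here to handle its zero crossings and to determine the sign of the axis.

**Lemma 4.** On every trajectory with $\liminf_{t\to\infty}F[g_q](t)>0$, the signals in (18) are bounded, and $\tilde n,\tilde x_2,\tilde x_3,\tilde x_4$ decay exponentially. This holds, in particular, if $\inf g_q>0$.

*Proof.* Write $a\simeq b$ if $a-b$ decays exponentially. Clearly $\tilde x_2\simeq0$. For bounded $y$, the signal $\mathcal F[y]$ is bounded by $\sup|y|/\lambda$, and $v:=\mathcal F[y]\bar n$ satisfies $\dot v=-\lambda v+y\bar n+j\tilde x_2v$. Hence
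$$\mathcal F[y]\bar n\simeq F[y\bar n]. \tag{19}$$
By (6) and (19),
$$h_d\simeq T_q\big(x_3-F[\dot x_3+\lambda x_3]\big)\simeq0,\qquad h_q\simeq\rho:=F[g_q]+T_q\frac d{dt}F[w_q].$$
Two more applications of (19) give $\zeta\bar n\simeq F\big[\rho^2F[g_q]\big]$, which is real.

Choose $c>0$ with $F[g_q]\ge c$ for large $t$. Since $F[w_q]$ is bounded, there is a $\tau>0$ with $\int_{t-\tau}^t\rho\ge1$ for large $t$. Then $\int_{t-\tau}^t\rho^2\ge1/\tau$, and
$$\liminf_{t\to\infty}F\big[\rho^2F[g_q]\big]\ge ce^{-\lambda\tau}/\tau>0.$$
Thus $\hat n\simeq n$, and the remaining claims follow from (2). ∎

**Remark 4.** If $X_d=X_q$, then $g_q=u_2-T_d\dot x_4$, so $\liminf F[g_q]\ge\lambda^{-1}\inf u_2-2T_d\sup|x_4|$. For such a machine, any trajectory with $\inf u_2>0$ is covered once $\lambda$ is small enough, even if the machine slips poles.

Suppose next that $u_2$ is measured, in the setting of [1]. For $\vartheta\in\mathbb R^2$ put $E^\vartheta=\mathrm{col}(x_3^\vartheta,x_4^\vartheta):=\xi+\Phi\vartheta$. Let $\mathcal C_t$ be the set of $\vartheta$ with $|E^\vartheta|=|w|$ on $[0,t]$. It contains the true value $\theta$.

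For $\vartheta\in\mathcal C_t$, the vector $n^\vartheta:=w/(x_4^\vartheta-jx_3^\vartheta)$ has unit length. By the derivation of (4), the pair $(E^\vartheta,n^\vartheta)$ satisfies (2) and (6) on $[0,t]$. Let $\mathcal C_t^+\subset\mathcal C_t$ consist of those $\vartheta$ with $\langle g,n^\vartheta\rangle\ge0$ on $[0,t]$.

**Lemma 5.** In the setting of [1], let the estimate at time $t$ be $(E^\vartheta(t),n^\vartheta(t))$ for any $\vartheta\in\mathcal C_t^+$, or for any $\vartheta\in\mathcal C_t$ if $\mathcal C_t^+$ is empty. Its errors tend to zero if $\Delta\not\equiv0$ or if $\inf g_q>0$.

*Proof.* Every $\vartheta\in\mathcal C_t$ satisfies (5) on $[0,t]$. If $\Delta(t_0)\ne0$, filtering (5) with $\mathcal H$ shows that $\mathcal C_t=\{\theta\}$ for $t\ge t_0$.

Now let $g_q\ge\varepsilon>0$. The set $\mathcal C_0$ is a circle. At each fixed time, $|E^\vartheta|^2-|w|^2$ is a trigonometric polynomial of degree at most two on it. Hence $\mathcal C_t$ is either the whole circle or has at most four points.

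Suppose it is the whole circle for all $t$. Let $\xi_0$ solve (4) with $\xi_0(0)=0$. Then $|\xi_0(t)\pm\Phi(t)v|=|w(t)|$ whenever $|v|=|w(0)|$. Since $\Phi$ is invertible with positive determinant, this forces $\xi_0=0$ and makes $\Phi(t)$ a positive multiple of a rotation. Consequently, $E$ rotated through a right angle is one of the $E^\vartheta$, with $n^\vartheta=\pm jn$. For it, (6) reads $T_q\dot w_q=-g_q\le-\varepsilon$, which contradicts boundedness.

The decreasing sets $\mathcal C_t^+$ are therefore eventually finite, hence eventually constant, and they contain $\theta$. Let $\vartheta\ne\theta$ belong to all of them, and write
$$e^{j\phi}:=\frac{n^\vartheta}n=\frac{x_4-jx_3}{x_4^\vartheta-jx_3^\vartheta}.$$
This ratio is Lipschitz in time, because $\inf|w|>0$. It never equals $1$, by uniqueness for (4). It never equals $-1$, because $\langle g,n^\vartheta\rangle\ge0$. So $\phi$ can be taken Lipschitz, with values in $(0,\pi)$ or in $(-\pi,0)$. By (6) and (7),
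$$T_q\frac d{dt}(x_3^\vartheta-x_3)=-\tan(\phi/2)\langle g,n+n^\vartheta\rangle.$$
The right hand side has constant sign and modulus at least $\varepsilon|\phi|/2$. Since $x_3^\vartheta-x_3$ is bounded, $\phi$ is integrable, and Barbalat's lemma gives $\phi\to0$. Thus each of the finitely many remaining candidates converges to the true state. ∎

This estimator stores past data, and we claim no robustness for it. Its purpose is to settle the existence question below.

### C. Necessary and sufficient operating conditions

Let $\Omega\subset\mathbb R^2$ be open and connected. Denote by $\mathcal T(\Omega)$ the set of trajectories on which $(w_q,g_q)$ stays in some compact subset of $\Omega$. Call $\Omega$ *admissible* if a single observer achieves $\tilde n,\tilde x_3,\tilde x_4\to0$ on every trajectory in $\mathcal T(\Omega)$.

**Proposition 5.**

**P1.** If only $V,I$ are measured, $\Omega$ is admissible if and only if $pq>0$ for all $(p,q)\in\Omega$.

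**P2.** If $V,I,u_1$ are measured, with or without $u_2$, then $\Omega$ is admissible if and only if $q\ne0$ for all $(p,q)\in\Omega$.

**P3.** In the setting of [1], with $V,I,u_2$ measured, the criterion is the same as in P2.

*Proof. Sufficiency.* The map
$$(x_1,x_3,x_4,u_2)\mapsto(x_1+\pi,-x_3,-x_4,-u_2)$$
takes trajectories to trajectories, preserves $V,I,u_1$, and reverses the signs of $w_q$ and $g_q$. Since $\Omega$ is connected, we may therefore assume $p,q>0$ in P1, and $q>0$ in P2 and P3. The required observers are those of Proposition 1, Lemma 4 and Lemma 5, respectively.

*Necessity in P2 and P3.* If $\Omega$ meets the axis $q=0$, it contains a point $(p,0)$ with $p\ne0$. Take
$$w\equiv2p,\qquad g\equiv0,\qquad x_1\equiv\pm\pi/3.$$
By Lemma 2, both signs give equilibria, with $(w_q,g_q)=(p,0)$. They have the same $V,I$ and the same $u_1=P_e$. They also have the same $I_d=-p/k$, hence the same $x_4$ by Remark 1, and the same $u_2$ by (1d). No observer converges on both.

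*Necessity in P1.* If the condition fails, the open set $\Omega$ contains a point with $pq<0$. We construct trajectories whose present angle depends on future measurements.

Put $\mu:=-q/(T_qp)>0$. Fix a smooth function $b\not\equiv0$, supported in $(0,1)$, with $0\le b\le1$. For $\delta_0\in(0,1]$, $\tau\ge1$ and signs $\nu_i\in\{-1,1\}$, set $a:=\mu\tan\delta_0$ and
$$d(t):=a\sum_{i\ge0}\nu_i\,b(t-i\tau),\qquad w:=p,\qquad g:=q-jT_qp\,d(t).$$
For $|x_1|<\pi/2$, the equation $T_q\frac d{dt}\langle w,m\rangle=-\langle g,m\rangle$ becomes
$$\dot x_1=\mu\tan x_1-d(t). \tag{20}$$

Since $|d|\le a$, the interval $[-\delta_0,\delta_0]$ is invariant for (20) in backward time. Solve backwards from $x_1(l)=0$, and let $l\to\infty$ along a sequence for which $x_1(0)$ converges. This gives a solution that stays in $[-\delta_0,\delta_0]$ for all $t\ge0$. By C2 of Lemma 2 it belongs to a trajectory, on which
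$$(w_q,g_q)=\big(p\cos x_1,\ q\cos x_1-T_qp\,d\sin x_1\big).$$
Fix $\delta_0$ so small that this trajectory lies in $\mathcal T(\Omega)$ for every $\tau$ and every sequence of signs.

Write $\tan x_1=c(t)x_1$, where $1\le c\le2$. Since $x_1$ is bounded, (20) gives
$$x_1(t)=\int_t^\infty\exp\Big(-\mu\int_t^sc\Big)\,d(s)\,ds.$$
Separating the pulse that starts at $i\tau$ from the later ones, we obtain
$$\nu_i\,x_1(i\tau)\ge a\Big(e^{-2\mu}\int_0^1b-\frac{e^{-\mu\tau}}\mu\Big)=:\delta_1.$$
Fix $\tau$ so large that $\delta_1>0$.

Now take any observer. The measurements on $[0,i\tau]$, and hence $\hat x_1(i\tau)$, depend only on $\nu_0,\dots,\nu_{i-1}$. Define the signs recursively by $\nu_i:=-1$ if $\sin\hat x_1(i\tau)\ge0$, and $\nu_i:=1$ otherwise. On the resulting trajectory,
$$|\tilde n(i\tau)|\ge|\sin\hat x_1(i\tau)-\sin x_1(i\tau)|\ge\sin\delta_1$$
for every $i$. Hence $\Omega$ is not admissible. ∎

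**Remark 5.** The two equilibria above show that some nondegeneracy condition is needed even when both inputs are measured. One is therefore implicit in [2, Proposition 4], where the angle is computed from a quotient. Our necessity statements use the freedom of the terminal voltage, and do not apply to observers that also know a model of the network.

## VII. Conclusion and Future Research

On bounded trajectories with uniformly positive $w_q$ and $g_q$, the angle and transient voltages of the fourth order model can be recovered globally and exponentially from terminal phasors and five electrical parameters. Without inputs, no larger open connected region of the $(w_q,g_q)$-plane admits an observer. Measuring the mechanical power enlarges the region from a quadrant to a half-plane, and measuring the field voltage as well enlarges it no further.

The results are theoretical, and validation on recorded PMU data remains to be done. It is also open whether P3 of Proposition 5 extends to salient machines, and whether the q-axis parameters can be estimated jointly with the state by an adaptive version of (13).
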